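# 2+p-SAT: The Entropy Meets the Threshold with Infinite Slope at p = 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\le 2/5$, random $2+p$-SAT becomes unsatisfiable at the same density as its 2-clauses alone. We ask how the entropy approaches this threshold. Here the entropy is the zero-temperature limit of the free entropy, taken after the thermodynamic limit. For $0<p<2/5$ it arrives with a finite slope, which we express exactly through its values on the threshold line. This slope has a simple pole at $p=2/5$. At $p=2/5$ the excess entropy at relative distance $\varepsilon$ from the threshold is of order $\varepsilon\log(1/\varepsilon)$. The slope is also infinite at any larger $p$ for which the 2-clauses still determine the threshold. For almost every $p$ slightly below $2/5$, the correction to linear behavior is $\varepsilon^{1+\Theta(2/5-p)}$, so no single critical exponent describes the line. The proofs do not assume replica symmetry.

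---

A random $2+p$-SAT formula has $N$ Boolean variables and $\alpha N$ clauses. A fraction $p$ of the clauses have three literals and the rest have two. Monasson, Zecchina, Kirkpatrick, Selman and Troyansky [1] used this ensemble to follow the passage from 2-SAT to 3-SAT. The 2-clauses become contradictory at $\alpha=1/(1-p)$. Achlioptas, Kirousis, Kranakis and Krizanc [2] proved that for $p\le2/5$ the whole formula is satisfiable with high probability at every smaller density. Replica calculations end this line of thresholds at $p_0\simeq0.41$ [1,3], and a variational calculation ends it at $2/5$ [4]. In the rigorous work, $2/5$ is the point at which one algorithm stops reaching the line.

Figure 1 of [1] shows the entropy that remains at the threshold. We ask how the entropy *arrives* at that value, and whether the answer is the same all along the line. One might expect it to be the same: the finite-size exponent measured in [1] is roughly constant there, which was taken to mean that the 2-clauses govern the critical behavior. We show that the entropy behaves differently. It has a singular point exactly at $p=2/5$, whatever the value of $p_0$.

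The closest rigorous result is the replica symmetric formula for the number of solutions at $p=0$ [5]. Concentration of the number of solutions is studied in [6], and the thresholds of pure $K$-SAT, $K\ge3$, are determined in the recent preprint [7]. We know of no earlier theorem on the singularity of the entropy along the line for $p>0$.

Several of our tools are standard: interpolation [8,9], the Aizenman–Sims–Starr scheme [10], the Ghirlanda–Guerra argument [11], and limits of spin distributions [12]. The new ingredients are a sum rule for the entropy and estimates that resolve it scale by scale. Section I states the results, Section II derives the estimates, and Section III extracts the critical behavior.

## I. The entropy along the threshold line: overview of results

Take Poisson$(cN)$ clauses of length two and Poisson$(\Delta N)$ of length three, with independent uniform literals. Let $H$ count violated clauses and let $\mathcal Z_\beta=\sum e^{-\beta H}$, summed over assignments. Define

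$$\phi_\beta(c,\Delta)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\mathcal Z_\beta,\qquad s(c,\Delta)=\lim_{\beta\to\infty}\phi_\beta(c,\Delta)\in[-\infty,\log2].$$

The first limit exists by Proposition 3. It is unchanged if the numbers of clauses are fixed, or if repeated variables in a clause are forbidden.

We call $s$ the *entropy*. The order of limits is that of [1], so $s$ measures the assignments that violate $o(N)$ clauses. Wherever the formula is satisfiable with high probability, $s\ge0$. By [2] this includes $c<1$, $\Delta<2/3$. As an infimum of continuous nonincreasing functions, $s$ is continuous along increasing sequences of $(c,\Delta)$.

At density $\alpha=(1-\varepsilon)/(1-p)$ the entropy is

$$s_p(\varepsilon)=s\Big(1-\varepsilon,\ (1-\varepsilon)\frac p{1-p}\Big).$$

Its value on the line is $s_*(p)=s_p(0)$.

**Theorem 1.** *As $\varepsilon\downarrow0$ the following hold.*

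*(a) If $0<p<2/5$, then $s_p(\varepsilon)=s_*(p)+\sigma(p)\varepsilon+o(\varepsilon)$, where*

$$\sigma(p)=\frac{(1-p)\,\big[\,2s_*(p)+p(2+p)\,s_*'(p)\,\big]}{2-5p}\tag{1}$$

*and $s_*'$ is the right derivative. As $p\uparrow2/5$, the numerator tends to a finite, strictly positive limit.*

*(b) If $p=2/5$, then $s_p(\varepsilon)-s_*(p)=\Theta\big(\varepsilon\log(1/\varepsilon)\big)$.*

*(c) If $2/5<p<1$ and $s_*(p)>-\infty$, then $(s_p(\varepsilon)-s_*(p))/\varepsilon\to\infty$.*

The hypothesis of (c) holds whenever the satisfiability threshold equals $1/(1-p)$. Thus, on the threshold line with $p>0$, the slope is finite exactly when $p<2/5$.

Next consider the remainder $r_p(\varepsilon)=s_*(p)+\sigma(p)\varepsilon-s_p(\varepsilon)$.

**Theorem 2.** *There are $p_1<2/5$ and $0<a_1<a_2$ with the following properties. For every $p\in(p_1,2/5)$ and all sufficiently small $\varepsilon$,*

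$$r_p(\varepsilon)\ge\varepsilon^{1+a_2(2/5-p)}.$$

*For Lebesgue-almost every such $p$ and all sufficiently small $\varepsilon$,*

$$r_p(\varepsilon)\le\varepsilon^{1+a_1(2/5-p)}.$$

So $r_p$ cannot have a common exponent on any interval $(p,2/5)$.

The mechanism is as follows. Throughout, put

$$\varepsilon=1-c,\qquad\theta=3\Delta/2,$$

so that $p=2/5$ meets the line at $\theta=1$. Let $h_k$ be the mean entropy lost on adding one clause of length $k$. We prove the sum rule

$$s=\varepsilon h_1+(c-\theta)h_2+2\Delta h_3.\tag{2}$$

The slope in the direction of $c$ is $-h_2$, and the coefficient of $h_2$ vanishes at $c=\theta=1$. This suggests a pole. To prove it we must show that $\varepsilon h_1\to0$ when $\theta<1$, and that the residue does not vanish. Both facts depend on rare, almost frozen variables.

## II. Cavity analysis of the 2+p-SAT model

We write $A\lesssim B$ when $A$ is at most a constant times $B$. Unless stated otherwise, the constant depends only on an upper bound for $\theta$. We use the Mecke formula and the Poincaré and Harris inequalities for Poisson processes [14].

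### A. Systems and costs

A *system* consists of a random environment $\omega$, a probability measure $\mu$ depending on $\omega$, and a sequence of events called *literals*, specified by i.i.d. marks. The basic example is the Gibbs measure of a random formula, with independent uniform literals. The *law* of a system is the joint law of the numbers $\mu(E)$, for events $E$ generated by finitely many literals. By compactness and the Aldous–Hoover theorem, every sequence of systems has a subsequence converging in law to a system [12].

A *fresh constraint* is a conjunction of clauses built from unused literals. Its *cost* is $C(A)=-\log\mu(A)$. To *impose $A$ at level* $u\in(0,\infty]$ is to multiply $\mu$ by $e^{-u}$ off $A$ and normalize. The normalizing constant is $e^{-\psi_u(C(A))}$, where

$$\psi_u(z)=-\log\big(e^{-z}+e^{-u}(1-e^{-z})\big)\le z\wedge u.$$

Let $z^{(k)}$ be the cost of a fresh $k$-clause. Put $z=z^{(1)}$, $h_k=\mathbb Ez^{(k)}$ and $F(u)=\mathbb P(z>u)$. If the literals of a clause have costs $z_1,\dots,z_k$, then

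$$\min_iz_i-\log k\le z^{(k)}\le\min_iz_i.\tag{3}$$

Let $S$ consist of Poisson$(c)$ fresh unit clauses and Poisson$(\theta)$ fresh 2-clauses. This is what a new variable demands of the others once its value is fixed. Put $Z=\mu(S)$ and $Y=C(S)$. Primes denote an independent copy in the same environment. A *type* of constraint is either the law of $S$, or a conjunction of prescribed numbers of unit clauses and 2-clauses.

Call $(c,\Delta)$ *regular* if $1/2\le c<1$, $\Delta>0$, $s$ is finite nearby, and $s$ is differentiable there.

**Proposition 3.** *The limit $\phi_\beta$ exists. Both $\phi_\beta$ and $s$ are concave functions of $(1/c,\Delta^{-1/2})$. At every regular point there is a system with the following properties.*

**(S1)** *Imposing a fresh unit clause or 2-clause, at any level, preserves the law.*

**(S2)** *For each type and integer $j\ge1$ there is a level $a\in[j,j+1]$, called admissible, with this property. Let $B$ be fresh of that type, and let $\mu_B$ result from imposing it at level $a$. Impose further fresh constraints $A_1,\dots,A_m$, at infinite or admissible levels, and let $\pi$ be the resulting probability that $B$ is violated. Then*

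$$\mathbb E[\pi\,g(\mu_B)]=\mathbb E[\mu_B(B^c)]\;\mathbb Eg(\mu)$$

*for every bounded function $g$ of the probabilities of the events generated by the $A_i$.*

**(S3)** *The cost $z$ has the law of $\log(1+Z'/Z)$. Also $h_1<\infty$ and $h_2\le h_1/2$.*

**(S4)** *With $V=\mathbb E\log(Z+Z')$,*

$$s=V+ch_2+2\Delta h_3,\qquad\partial_cs=-h_2,\qquad\partial_\Delta s=-h_3.$$

**(S5)** *For each sufficiently large $u$, we have $F(u)\gtrsim u^{-2}$ provided $\varepsilon\le\varepsilon_0(u)$.*

By concavity, almost every point with $1/2\le c<1$ in the interior of $\{s>-\infty\}$ is regular.

### B. Construction of the system

*Step 1: perturbation.* Fix an integer $\beta$ and a formula on $n$ variables. Let $W(S)$ be $e^{-\beta}$ raised to the number of violated clauses of $S$. Multiply the Gibbs weights by Poisson$(\lambda)$ independent factors from each of the following families, where $\lambda=n^{2/3}$:

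- the factor $W(S)+W(S')$;
- a unit clause, or a 2-clause, at each level in $\beta^{-1}\mathbb Z\cap(0,\beta]$;
- a constraint of each of the first $\beta$ types, in a fixed enumeration, at each level $j+\xi$ with $1\le j\le\beta$.

Each family of the last kind has its own parameter $\xi\in[0,1]$. The perturbation changes $\mathbb E\log\mathcal Z$ by $o(n)$.

Poisson$(\lambda)$ and $1+$Poisson$(\lambda)$ are close in total variation. Hence adding a fixed number of further factors or clauses changes the law of the instance by $o(1)$, uniformly in $\xi$. We call this *stability*. Let $V_n,h_{2,n},h_{3,n}$ be the analogues of $V,h_2,h_3$ for this instance, with the added clauses imposed at level $\beta$.

*Step 2: one more variable.* Single out a variable $x$ in the instance on $n+1$ variables. It occurs in the perturbation, or twice in one clause, with probability $o(1)$. The clauses avoiding $x$ have mean numbers $cn-c+o(1)$ and $\Delta n-2\Delta+o(1)$. Summing over $x$ produces a factor $W(S)+W(S')$. Therefore

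$$\mathbb E\log\mathcal Z_{n+1}-\mathbb E\log\mathcal Z_n=I_n+o(1),\qquad I_n=V_n+ch_{2,n}+2\Delta h_{3,n}.$$

The cost of the literal $x$ is $\log\big(1+\langle W(S')\rangle/\langle W(S)\rangle\big)$. By exchangeability it has the same law as the cost of a literal on another variable. By stability, that law is asymptotically the law of $z$ on $n$ variables. This is the finite-$\beta$ form of the equation in (S3).

*Step 3: interpolation.* Fix $N,c',\Delta'$ and adjoin $N$ new variables. For $t\in[0,1]$, add Poisson numbers of clauses at level $\beta$, with the following means divided by $N$.

| | new literals only | one new literal | old literals only |
|---|---|---|---|
| 2-clauses | $tc'$ | $2(1-t)c$ | $tc^2/c'$ |
| 3-clauses | $t\Delta'$ | $3(1-t)\Delta$ | $2t(\Delta^3/\Delta')^{1/2}$ |

For $r$ independent Gibbs samples, let $Q$ and $\tilde Q$ be the fractions of new and old literals that are false in all $r$. Expanding the logarithm shows that the $t$-derivative of $\mathbb E\log\mathcal Z$ is

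$$-N\sum_{r\ge1}\frac{(1-e^{-\beta})^r}{r}\,\mathbb E\Big\langle c'Q^2-2cQ\tilde Q+\frac{c^2}{c'}\tilde Q^2+\Delta'Q^3-3\Delta Q\tilde Q^2+2\sqrt{\frac{\Delta^3}{\Delta'}}\,\tilde Q^3\Big\rangle .$$

This is nonpositive by the arithmetic–geometric mean inequality. Stability evaluates both endpoints and gives

$$\frac1N\mathbb E\log\mathcal Z_\beta(N;c',\Delta')\le V_n+\frac{c^2}{c'}h_{2,n}+2\sqrt{\frac{\Delta^3}{\Delta'}}\,h_{3,n}+o_n(1),\tag{4}$$

uniformly in $\xi$.

Take $(c',\Delta')=(c,\Delta)$ and compare with the Cesàro means in Step 2. It follows that $\phi_\beta$ exists, that $I_n\ge\phi_\beta-o(1)$ uniformly in $\xi$, and that the $\xi$-average of $I_n$ tends to $\phi_\beta$ along a subsequence. On that subsequence $I_n\to\phi_\beta$ in $\xi$-probability. In the limit, (4) is an affine majorant of $\phi_\beta$ in the variables $(1/c',\Delta'^{-1/2})$, with equality at $(c,\Delta)$. This proves concavity.

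*Step 4: independence.* Fix a family of the third kind, with level $a$. Let $\lambda M$ be the Gibbs average of the number of its violated members. The function $\log\mathcal Z$ is convex in $a$, has derivative $-\lambda M$, and has variance $O(n)$. Comparing derivatives with difference quotients of step $\eta$ gives

$$\lambda\int_j^{j+1}\mathbb E|M-\mathbb EM|\,da=O(\lambda\eta+\sqrt n/\eta).$$

This is $o(\lambda)$ for $\eta=n^{-1/12}$. We can therefore choose parameters $\xi_n$ along the subsequence so that $I_n\to\phi_\beta$ and every such $M$ concentrates.

By stability, $M$ still concentrates at the same value after the $A_i$ are imposed. Multiply it by $g(\mu)$, computed before they are imposed, and apply the Mecke formula to the family. This gives (S2) in the limit $n\to\infty$, with clauses at level $\beta$ in place of constraints at infinite level.

*Step 5: zero temperature.* Let $\beta\to\infty$ at a regular point. The slopes of the majorants stay bounded because $s$ is finite nearby. Their limits are supergradients of $s$, and so equal its gradient. Thus the finite-$\beta$ values of $h_2,h_3$ tend to $-\partial_cs,-\partial_\Delta s$.

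Step 2 and stability give $\mathbb Ez=V+c\,\mathbb E\psi_\beta(z)+\theta h_2$. Hence $\varepsilon\,\mathbb Ez\le\log2+\theta h_2$, uniformly in $\beta$. In a subsequential limit, $h_1<\infty$ and every fresh constraint has positive probability. So (S1), (S2) and the equation in (S3) pass to the limit.

The bound $h_2\le h_1/2$ follows term by term from $h_k=\sum_r r^{-1}\mathbb E\,\mu(\text{$k$-clause violated})^r$. In a finite system that expectation is $\mathbb E\langle\tilde Q^k\rangle$, and $\tilde Q\le1/2$.

For (S4) it suffices that $Y_\beta\wedge Y_\beta'$ be uniformly integrable, where $Y_\beta=-\log\langle W(S)\rangle$. This controls $V$. It also controls $h_2$ and $h_3$, by conditioning $S$ and $S'$ to be single literals. Now $\mathbb EY_\beta$ is bounded, and

$$(C(S)\wedge\beta)-\log2\le Y_\beta\le C(S)\wedge\beta|S|.$$

Inequality (9) below uses only (S2), so it applies at finite $\beta$ for $u\le\beta$. With the inequalities of Markov and Hölder it gives $\mathbb P(Y_\beta\wedge Y_\beta'>u)=O(u^{-2})$ in that range. By Hölder's inequality again, values above $\beta$ contribute $O(\beta\cdot\beta^{-3/2})$ to the mean. This proves (S4).

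*Step 6: long implications.* Return to finite $n$ and $\beta$, and fix a large integer $L\le1/\varepsilon$. Consider paths $\ell_0\to\dots\to\ell_L$ of implications given by 2-clauses, on distinct variables. The number of paths from a given literal has limiting mean $c^L\ge1/4$ and limiting second moment at most $L+1$.

By the Mecke formula, a typical path is obtained by adding its clauses to an independent instance. Call a further 2-clause *pendant* if it joins a path variable to a variable occurring nowhere else. The number of pendant clauses is asymptotically Poisson with mean $\gtrsim L$. Given everything else, the signs of the path variables in them are independent and fair. Each contributes $\pm\log(2/(1+e^{-\beta}))$ to

$$\log\frac{\mu(\text{all $\ell_i$ true})}{\mu(\text{all $\ell_i$ false})}.$$

By anticoncentration of the binomial law, there is $c_0>0$ such that, with probability at least $3/4$, one of these two events has measure at most $e^{-c_0\sqrt L}$.

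Jensen's inequality gives $\beta\,\mathbb E\langle H\rangle\le n(\log2-s)+o(n)$. The number of paths through a given clause has bounded second moment. By Cauchy–Schwarz, the Gibbs probability that a typical path contains a violated clause therefore tends to zero as $\beta\to\infty$.

When no path clause is violated, $\ell_0$ implies that all $\ell_i$ are true, and $\bar\ell_L$ implies that all are false. So with probability at least $1/2$, one of $\ell_0,\bar\ell_L$ costs at least $c_0\sqrt L-\log2$. Contraposition exchanges these two cases. Cauchy–Schwarz, applied to the number of paths from a literal, now gives

$$\mathbb P\big(z\ge c_0\sqrt L-\log2\big)\gtrsim1/L.$$

This passes to the limit and proves (S5). ∎

### C. The sum rule at a finite scale

Fix a regular point and its system. For $T\ge0$ put

$$\tau_k(T)=\mathbb E\big[z^{(k)}-\psi_T(z^{(k)})\big]=\mathbb E\log\big(1+e^{-T}(e^{z^{(k)}}-1)\big).$$

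This decreases from $\tau_k(0)=h_k$, and

$$0\le\tau_k(T)-\mathbb E(z^{(k)}-T)^+\le\mathbb P(z^{(k)}>T/2)+e^{-T/2}.\tag{5}$$

Let $Z_T$ be the $\mu$-average of $e^{-T}$ raised to the number of violated clauses of $S$. Imposing these clauses one at a time and using (S1), we get $\mathbb E\log(Z_T/Z)=c\tau_1+\theta\tau_2$. By (S3), $\tau_1=\mathbb E\log(1+e^{-T}Z'/Z)$. Subtracting,

$$\varepsilon\tau_1(T)-\theta\tau_2(T)=D(T):=\mathbb E\log\frac{Z+e^{-T}Z'}{Z_T}.\tag{6}$$

At $T=0$ the right side is $V$, and (S4) gives the sum rule (2).

For large $T$ we study

$$\Lambda(T)=\varepsilon\tau_1(T)+(c^2-\theta)\tau_2(T)=D(T)+c^2\tau_2(T).\tag{7}$$

One may think of $\Lambda(T)$ as the flux of cost through the scale $T$. The first expression shows that it is almost independent of $T$ when $c$ and $\theta$ are near 1. We will use the second to compare it with $TF(T)^2$.

### D. Decorrelation of large costs

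Let $z_*$ be the largest cost of a single clause of $S$, with $z_*=0$ if $S$ is empty. Define the following functions of $\omega$:

- $\hat F(v)=\mathbb P(z>v\mid\omega)$ and $G(v)=\mathbb P(Y>v\mid\omega)$;
- $q(v)$, the conditional mean number of clauses of $S$ with cost above $v$;
- $X(v)=\mathbb P(Y>v\ge z_*\mid\omega)$.

Then $c\hat F\le q\le c\hat F+\theta\hat F^2$ and $G=1-e^{-q}+X$. In particular $\hat F,q\lesssim G$.

Regularize the tail by setting

$$F^*(u)=\sup_{v\le u}(v/u)^3F(v).$$

This function is nonincreasing and satisfies $F^*(u/k)\le k^3F^*(u)$ for $k\ge1$. By (S3), $F\ge1/2$ below $\log2$, so $F^*(u)\gtrsim1\wedge u^{-3}$. Since $F^*(u)^2\le6u^{-6}\int_0^ur^5F(r)^2dr$, we have

$$\int_0^\infty u^\kappa F^*(u)^2du\lesssim\int_0^\infty u^\kappa F(u)^2du\qquad(0\le\kappa\le1).\tag{8}$$

By (S1), a conjunction $A$ of $k$ fresh clauses has $\mathbb P(C(A)>u)\le kF(u/k)\le k^4F^*(u)$. Subtracting a constant from $u$, or dividing it by one, changes this bound only by a constant factor.

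**Lemma 4.** *For all $u,T>0$:*

*(a) $\mathbb EG(u)^3\lesssim F^*(u)^3$.*

*(b) If $u\le T$, then $\mathbb P(Y>T,\ Y-z_*>u)\lesssim F^*(T)F^*(u)$.*

*(c) The quantity $m(T)=\mathbb E\sum_{\ell\in S}(C(\ell)\wedge T)-\mathbb E(Y\wedge T)$ satisfies $m(T)\lesssim F^*(T)\int_0^TF^*$.*

*Proof.* A constraint $B$ imposed at level $a$ satisfies $\mathbb E\mu_B(B^c)\le\mathbb P(C(B)>a/2)+e^{-a/2}$.

(a) We may assume $u\ge16$. Impose three copies of $S$ at an admissible level $a\in[u/4-2,u/4]$. Suppose all three cost more than $u$. The states satisfying at least one have weight at most $3e^{-u}$, and the others have weight at least $(1-3e^{-u})e^{-3a}$. So each copy is violated with probability at least $1/2$. Applying (S2) twice factorizes the expected product of these three probabilities. Hence

$$\mathbb EG(u)^3\le8\big(\mathbb P(Y>a/2)+e^{-a/2}\big)^3,\tag{9}$$

which gives (a).

For (b) and (c), let $A$ and $B$ be conjunctions of at most $k$ fresh clauses. We claim that

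$$\mathbb P\Big(C(A\cap B)-C(A)>u,\ \ C(A)+(u-C(B))^+>v\Big)\lesssim k^8F^*(u)F^*(v).\tag{10}$$

If $u<3$, the event implies $C(A)>v-3$, and the claim follows. Otherwise impose $B$ at an admissible level $a\in[u-2,u]$ and $A$ at infinite level. On the event, $\pi\ge1/3$ and

$$-\log\mu_B(A)\ge C(A)+(a-C(B))^+-\log2>v-3.$$

By (S2), the probability is at most $3\,\mathbb E\mu_B(B^c)\,\mathbb P(C(A)>v-3)$. This proves (10).

(b) Condition on the clause lengths in $S$, and let $k=|S|$. If $z_*\ge T/2$, apply (10) with $A$ a single clause and $B$ the others, and sum over the choice of $A$.

If $z_*<T/2$ and $Y>T$, choose $S_0\subseteq S$ maximizing $C(S_0)-|S_0|T/(2k)$. Then $C(S_0)>T/2$, so $|S_0|\ge2$. Removing any member of $S_0$ lowers its cost by at least $T/(2k)$. Condition $\mu$ on all but two members. Call these two $A$ and $B$, where $A$ has the larger conditional cost. The event in (10) then holds with $T/(3k)$ and $T/(4k)$ in place of $u$ and $v$.

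For each fixed choice of $S_0,A,B$, the conditioned system has the original law by (S1). A union bound gives $2^kk^{O(1)}F^*(T)^2$. Both bounds are summable over the Poisson law of $k$.

(c) For $x,y\ge0$,

$$x\wedge T+y\wedge T-(x+y)\wedge T=\int_0^T\mathbf 1\{x>v,\ y>T-v\}\,dv.$$

Add the clauses of $S$ in order. Apply this identity with $x$ the cost so far and $y$ the next increment. By (S1) and (10),

$$m(T)\lesssim\int_0^TF^*(v)F^*(T-v)\,dv\lesssim F^*(T)\int_0^TF^*.\qquad∎$$

Integrating (b) also gives

$$\int_u^{2u}\mathbb EX(v)\,dv\le\mathbb E\big[(Y-z_*)\wedge u;\ Y>u\big]\lesssim F^*(u)\int_0^uF^*.\tag{11}$$

### E. Two bounds on the flux

**Lemma 5.** *For $T\ge1$,*

$$\Lambda(T)\lesssim F^*(T)\int_0^TF^*+\int_T^\infty(F^*)^3.$$

*Proof.* By (S1) and $\psi_T(z)\le z\wedge T$, we have $-\mathbb E\log Z_T\le m(T)+\mathbb E(Y\wedge T)$. Also

$$\mathbb E\log(Z+e^{-T}Z')\le-\mathbb E\min(Y,Y'+T)+O(F^*(T)),$$

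$$\mathbb E\min(Y,Y'+T)=\mathbb E(Y\wedge T)+\int_0^\infty\mathbb E\,G(v)G(v+T)\,dv.$$

Since $G$ is nonincreasing and $G^2\ge c^2\hat F^2-\hat F^3$, the last integral is at least $\int_T^\infty\mathbb E(c^2\hat F^2-\hat F^3)$. By (3) and (5), $\tau_2(T)\le\int_T^\infty\mathbb E\hat F^2+O(F^*(T))$. The quadratic terms cancel in $D+c^2\tau_2$, and Lemma 4 bounds what remains. ∎

The lower bound needs more care. We cannot afford an error of order $F(T)$, because we do not yet know that $F(T)\gg1/T$.

**Lemma 6.** *There is $\eta_0>0$ with the following property. Suppose that $F(u)\le Ku^{-1/3}$ for all $u$. Suppose also that $b=F(2T)$ satisfies*

$$F(u)\le2b\max\{(2T/u)^3,(2T/u)^\gamma\}\quad\text{for all }u,\tag{12}$$

*for some $\gamma\in[9/20,3/4]$. If $T\ge T_0(K)$, then $\Lambda(T)\ge\eta_0Tb^2$.*

*Proof.* Both assumed bounds hold for $F^*$ too. In particular $T^{-3}\lesssim b\le KT^{-1/3}$. Below, $o(\cdot)$ refers to $T\to\infty$ with $K$ fixed.

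*A correlation inequality.* Rank clauses by cost, breaking ties with independent marks. Let $\ell_*$ be the top clause of $S$, and let $R=S\setminus\{\ell_*\}$. Let $R'$ be the part of $S'$ ranked below $\ell_*$. Both are empty if $S$ is empty. Given $\omega$ and $\ell_*$, the sets $R$ and $R'$ are independent Poisson processes with the same law.

Sorting states by the clauses they violate gives

$$Z_T\le Z+e^{-T}\big(\mu(R)+e^{-z_*}+e^{-T}\big).$$

Both $Z$ and $\mu(R)$ decrease as $R$ grows. By Harris's inequality, their upper level sets are positively correlated. The function $\log(x+y)$ has negative mixed derivative. Therefore replacing $\mu(R)$ by $\mu(R')$ can only increase the expected logarithm of the right side. With $U=\mu(R')+e^{-z_*}+e^{-T}\ge Z'$, we obtain

$$-D(T)\le\mathbb E\log\frac{Z+e^{-T}U}{Z+e^{-T}Z'}=\mathbb E\int_{-\log U}^{Y'}\frac{dv}{1+e^{v+T-Y}}.\tag{13}$$

*Reduction to three ranges.* Put $L=\sqrt T$ and $T'=T-L$. The range $v\ge Y-T'$ contributes at most $e^{-L}$ to (13). Always $-\log U\ge-2$. Moreover, either $-\log U\ge C(R')-O(e^{-L})$ or $-\log U\ge(z_*\wedge T)-L$.

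So, up to $O(e^{-L})=o(Tb^2)$, (13) is at most the expected length of the set of $v\ge-2$ that satisfy $v<Y'$, $v+T'<Y$, and one of

$$\text{(I)}\ \ v\ge T',\qquad\text{(II)}\ \ z_*-L\le v<T',\qquad\text{(III)}\ \ C(R')\le v<T'\wedge z_*.$$

Fix $\rho\in(0,1/4)$ and let $J=\{Y-z_*>T/2\}$. By Lemma 4(b), $\mathbb P(J)\lesssim b^2$. For $v'\le v$ we have $X(v)\le G(v')$, and hence

$$\mathbb E[X(v)G(v')]\le(\mathbb EX(v))^{1/2}\,(\mathbb EG(v')^3)^{1/2}.\tag{14}$$

*Range (I).* Its contribution is $\int_{T'}^\infty\mathbb E\,G(v)G(v+T')\,dv$. We have

$$G(v)G(v+T')\le q(v)q(v+T')+\big(X(v)+X(v+T')\big)G(v).$$

By (11), (14) and Lemma 4(a), the last term contributes $O_K(u^{5/6}F^*(u)^2)$ on each dyadic block $[u,2u]$. Since $2\gamma>5/6$, these errors sum to $O_K(T^{5/6}b^2)$.

*Range (II).* Here $J$ holds. The contribution is at most $(\rho T+2)\mathbb P(J)+T\,\mathbb E[\mathbf 1_JG(\rho T)]$. Splitting according to whether $G(\rho T)\le\rho$ gives

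$$\mathbb E[\mathbf 1_JG(\rho T)]\le\rho\,\mathbb P(J)+\rho^{-2}\,\mathbb EG(\rho T)^3.$$

The total is $O(\rho Tb^2)+o(Tb^2)$.

*Range (III).* Here $S'$ must contain a clause ranked above $\ell_*$. There are three cases.

- If $z_*\le\rho T$, then $0\le v\le\rho T$ and $J$ holds. This contributes $O(\rho Tb^2)$.
- If $\rho T<z_*\le v+T'$, the contribution is at most $\int_0^{T'}\mathbb E[X(v+T')q(\rho T)]\,dv$. This is $o(Tb^2)$ by (11) and (14).
- If $z_*>v+T'$, then $S$ and $S'$ both have a clause of cost above $v+T'$, with that of $S'$ ranked higher. Given $\omega$, this has probability at most $q(v+T')^2/2$.

*Conclusion.* Up to $O(\rho Tb^2)+o(Tb^2)$, we have bounded $-D(T)$ by the expectation of

$$\int_{T'}^\infty q(v)q(v+T')\,dv+\frac12\int_{T'}^{2T'}q^2=\int_{T'}^\infty q^2-\frac12\int_{T'}^\infty\big(q(v)-q(v+T')\big)^2dv.$$

Since $q^2\le c^2\hat F^2+O(\hat F^3)$, (3) and (5) give

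$$\int_{T'}^\infty\mathbb Eq^2\le c^2\tau_2(T)+O(Lb^2+Tb^3).$$

Consequently

$$\Lambda(T)\ge\frac12\int_{T'}^\infty\mathbb E\big(q(v)-q(v+T')\big)^2dv-O(\rho Tb^2)-o(Tb^2).$$

By (12), for a sufficiently large constant $M_0$,

$$\int_{T'}^{M_0T}\mathbb E\big(q(v)-q(v+T')\big)dv\ge T'\big(\mathbb Eq(2T)-\mathbb Eq(M_0T)\big)\ge T'b/4.$$

By Cauchy–Schwarz the main term is $\gtrsim Tb^2$. Choose $\rho$ small, and then $T$ large. ∎

## III. Critical behavior

### A. The tail of the costs

**Lemma 7.** *If $0<\theta_0\le\theta\le1$, then $\varepsilon h_1$, $(1-\theta)h_2$ and $\Delta h_3$ are at most $2\log2$. Moreover, for some $K=K(\theta_0)$,*

$$F(u)\le Ku^{-1/2}\quad\text{for all }u.\tag{15}$$

*Proof.* Since $h_2\le h_1/2$, the sum rule gives

$$\tfrac12\varepsilon h_1+(1-\theta)h_2+2\Delta h_3\le\log2.$$

By (3)  and Jensen's inequality, $uF(u)^3\le h_3+\log3$. So $F(u)=O_{\theta_0}(u^{-1/3})$.

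The supremum $M_1=\sup_u u^{1/2}F(u)$ is finite because $h_1<\infty$. Choose $u=2T$ attaining it within a factor two. Then (12) holds with $\gamma=1/2$, and $M_1=O_{\theta_0}(T^{1/6})$. If $T<T_0$, this bounds $M_1$. Otherwise Lemma 6 gives

$$\eta_0M_1^2/8\le\Lambda(T)\le\varepsilon h_1+(1-\theta)h_2\le4\log2.\qquad∎$$

**Proposition 8.** *There are absolute constants $\theta_1<1$ and $\kappa_1,\kappa_2>0$ such that the following hold at every regular point satisfying (15) and $\varepsilon\le\varepsilon_0(K)$. Implied constants may depend on $K$.*

*(a) If $\theta\le1$, then $\varepsilon h_1+(1-\theta)h_2\gtrsim1$ and $h_2\lesssim\log(1/\varepsilon)$.*

*(b) If $\theta\ge1-2\varepsilon$, then $h_2\gtrsim\log(1/\varepsilon)$.*

*(c) If $\theta\le1-4\varepsilon$, then $\varepsilon h_1\lesssim\varepsilon^{\kappa_1(1-\theta)}$.*

*(d) If $\theta_1\le\theta\le1-4\varepsilon$, then $\varepsilon h_1\gtrsim\varepsilon^{\kappa_2(1-\theta)}$.*

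*Proof.* We first find a scale at which Lemma 6 applies. For $\gamma\in[9/20,3/4]$ and a large constant $T_1=T_1(K)$, put

$$w(u)=\min\{u^3,\ T_1^{3-\gamma}u^\gamma\}.$$

The supremum of $wF$ is finite. By (S5) it is at least a constant times $T_1$. Choose $2T$ attaining it within a factor two. Then (12) holds. Since $wF\le u^3$, we have $T\ge T_0(K)$ once $T_1$ is large. Thus

$$b=F(2T)\gtrsim T^{-\gamma},\qquad\Lambda(T)\ge\eta_0Tb^2.\tag{16}$$

For $\gamma=9/20$, comparison with (15) bounds $T$ in terms of $K$. So there is a scale $T_*\lesssim1$ with

$$\Lambda(T_*)\ge\eta(K)>0.\tag{17}$$

We also note, from (3), Lemma 4(a) and (8), that

$$\int_0^\infty F^2-\log2\le h_2\lesssim\int_0^\infty F^2.\tag{18}$$

(a) The first bound follows from (17). For the second, split the integral in (18) at $\varepsilon^{-2}$. By (15), the lower part is $O(\log(1/\varepsilon))$ and the upper part is at most $K\varepsilon h_1\lesssim1$.

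(b) We have $c^2-\theta\le2\varepsilon$ and $\tau_k(0)-\tau_k(T)\le\int_0^TF\lesssim\sqrt T$. So $\Lambda(T)\ge\eta(K)-O(\varepsilon\sqrt T)$ for $T\ge T_*$. On the other hand, Lemma 5 gives

$$\Lambda(T)\lesssim\sqrt T\,F^*(T)+T^{-1/2}.$$

Hence $F^*(T)\gtrsim T^{-1/2}$ for $T$ between a large constant and a small constant times $\varepsilon^{-2}$. Now use (8) and (18).

(c) Put $\delta=1-\theta$, so that $c^2-\theta\ge\delta/2$. Then

$$\Lambda(T)\ge\varepsilon\int_T^\infty F+\frac\delta2\int_{T+1}^\infty F^2.$$

For $0<\kappa\le1/4$ let $I=\int_1^\infty u^\kappa F^2$. This is finite because $F(u)\le h_1/u$. Integrate Lemma 5 against $\kappa T^{\kappa-1}dT$ over $T\ge1$. Hardy's inequality gives

$$\int_0^\infty T^\kappa\Big(\frac1T\int_0^TF^*\Big)^2dT\le\Big(\frac2{1-\kappa}\Big)^2\int_0^\infty T^\kappa(F^*)^2\,dT.$$

Together with Cauchy–Schwarz, (8), (15) and the bounds on $\varepsilon h_1$ and $\delta h_2$, this yields

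$$\varepsilon\int_1^\infty u^\kappa F+\frac\delta4I\le C_1\kappa I+O_K(1),$$

with $C_1$ absolute. Take $\kappa=\kappa_1\delta$ with $\kappa_1$ small enough to absorb the term $C_1\kappa I$. Then $\varepsilon\int_1^\infty u^\kappa F\lesssim1$. Splitting $h_1=\int F$ at $1/\varepsilon$ gives $\varepsilon h_1\lesssim\sqrt\varepsilon+\varepsilon^\kappa$.

(d) Use (16) with $\gamma=1/2+\kappa$, where $0<\kappa\le1/4$. By (5), (12) and Lemma 4(a), $\tau_2(T)\le C_2Tb^2/\kappa$ with $C_2$ absolute. Choose $\kappa=2C_2(1-\theta)/\eta_0$, which is at most $1/4$ if $\theta_1$ is close to 1. Then (7) and (16) give

$$\varepsilon h_1\ge\varepsilon\tau_1(T)\ge\tfrac12\eta_0Tb^2\gtrsim T^{-2\kappa}.$$

It remains to bound $T$. By Lemma 5, (12) and (15),

$$\varepsilon Tb\le\varepsilon\tau_1(T)\le\Lambda(T)\lesssim b\sqrt T+Tb^3\lesssim b\sqrt T.$$

So $T\lesssim\varepsilon^{-2}$, and $\varepsilon h_1\gtrsim\varepsilon^{4\kappa}$. ∎

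### B. Proofs of the theorems

Write $\Delta_p=p/(1-p)$ and $\theta_p=3\Delta_p/2$. By concavity, $s$ is locally Lipschitz in the interior of the region where it is finite. An estimate at regular points can therefore be integrated along almost every curve of a smooth foliation, and then extended to every curve by continuity.

*Proof of Theorem 1(a) and Theorem 2.* For $\Delta'$ near $\Delta_p<2/3$, put $\theta'=3\Delta'/2$ and consider the curve

$$c(t)=(1-t)(1+\theta't),\qquad\Delta(t)=\Delta'(1-t)^2.$$

These are the trajectories of the unit clause algorithm [13]. For small $t>0$ they foliate the part with $c<1$ of a neighborhood of $(1,\Delta_p)$. Along them, (2) says

$$\frac d{dt}\big[(1-t)\,s(c(t),\Delta(t))\big]=-s+(c-\theta)h_2+2\Delta h_3=-\varepsilon h_1.$$

Thus

$$(1-t)\,s(c(t),\Delta(t))=s(1,\Delta')-R_1.\tag{19}$$

By Lemma 7 and Proposition 8(c), $0\le R_1\le C_p\,t^{1+\kappa_1(1-\theta_p)/2}$ for small $t$. If $\theta_p>\theta_1$, part (d) also gives $R_1\ge C_p^{-1}\,t^{1+2\kappa_2(1-\theta_p)}$.

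The curve passes through $(1-\varepsilon,(1-\varepsilon)\Delta_p)$ when

$$t=\frac\varepsilon{1-\theta_p}+O(\varepsilon^2),\qquad\Delta'=\Delta_p\Big(1+\frac{1+\theta_p}{1-\theta_p}\,\varepsilon\Big)+O(\varepsilon^2).$$

Let $d$ be the right derivative of $s(1,\cdot)$ at $\Delta_p$. By concavity in $\Delta^{-1/2}$,

$$s(1,\Delta')=s_*(p)+d\,(\Delta'-\Delta_p)-R_2+O(\varepsilon^2),\qquad0\le R_2=o(\varepsilon).$$

A concave function is twice differentiable almost everywhere, so $R_2=O(\varepsilon^2)$ for almost every $p$. Substitution in (19) gives

$$s_p(\varepsilon)=s_*(p)+\frac{s_*(p)+(1+\theta_p)\Delta_p\,d}{1-\theta_p}\,\varepsilon-\frac{R_1+R_2}{1-t}+O(\varepsilon^2).$$

Since $\Delta_pd=p(1-p)s_*'(p)$, the coefficient of $\varepsilon$ is (1). Since $1-\theta_p=(2-5p)/(2(1-p))$, the bounds on $R_1$ and $R_2$ prove Theorem 2 once $p_1$ is close enough to $2/5$.

It remains to examine the numerator of (1). By concavity it has a limit as $p\uparrow2/5$, possibly $-\infty$. Suppose $1/2<\theta_p<1$. Proposition 8(a) and (c) give $h_2\gtrsim1/(1-\theta_p)$ at regular points sufficiently close to $(1,\Delta_p)$, with an absolute constant. Along a ray,

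$$\frac{ds_p}{d\varepsilon}=h_2+\Delta_ph_3.\tag{20}$$

So $\sigma(p)\gtrsim1/(1-\theta_p)$, and the limit is strictly positive. ∎

*Proof of Theorem 1(b).* At regular points with small $\varepsilon$ and $1-2\varepsilon\le\theta\le1$, we have $h_2=\Theta(\log(1/\varepsilon))$ and $h_3=O(1)$. Integrate (20) over $[\varepsilon',\varepsilon]$ for almost every $p$ with $0<1-\theta_p<\varepsilon'$. Let $p\uparrow2/5$, and then $\varepsilon'\downarrow0$. ∎

*Proof of Theorem 1(c).* Suppose $s_p(\varepsilon)-s_*(p)\le K_1\varepsilon$ along a sequence $\varepsilon\downarrow0$. By monotonicity, $s$ varies by at most $K_1\varepsilon$ on the rectangle where $c$ and $\Delta/\Delta_p$ both lie in $[1-\varepsilon,1-\varepsilon/2]$. The average of $h_2$ over this rectangle is at most $2K_1$.

So there are regular points with $c\to1$, $\theta\to\theta_p>1$ and $h_2\le2K_1$. By (3), they satisfy $uF(u)^2\le2K_1+\log2$, which is (15). Proposition 8(b) then gives $h_2\to\infty$, a contradiction. ∎

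### C. Comments

The divergence comes from variables that are nearly frozen. At $p=2/5$, in the limit systems of Proposition 3, the regularized fraction of literals with probability below $e^{-u}$ is of order $u^{-1/2}$ up to $u$ of order $\varepsilon^{-2}$. A new 2-clause costs more than $u$ only if both its literals do. Each dyadic scale then contributes a comparable amount to the slope, which produces the logarithm.

The results have three limits. They concern the entropy with $\beta\to\infty$ taken after $N\to\infty$, and we have not proved that it equals the growth rate of the number of exact solutions. Theorem 2 bounds the exponent near $2/5$ but does not show that it exists. Finally, we do not locate $p_0$. If the threshold line extends beyond $2/5$, as the estimate of [1,3] suggests, then Theorem 1 places a further transition in its interior, where the slope of the entropy becomes infinite.
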